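# On the Energy Consumption of DAG Tasks with a Bounded Number of Communication Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the energy needed to execute a directed acyclic graph (DAG) of $n$ tasks depends on how often the machines may communicate. For two machines, an optimal partition of the tasks can be found in polynomial time if there is one message or if communication is unrestricted. We show that for every fixed number $t\ge 2$ of alternating messages, it is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$.

If a task may be executed on both machines, we determine the approximability exactly. With $t+2j$ messages, a polynomial-time algorithm comes within a factor $1+\lfloor t/2\rfloor/(j+1)$ of the $t$-message optimum. Assuming the Unique Games Conjecture, no smaller constant is possible.

Finally, we show that coding cannot improve the worst-case trade-off between rounds and communication. Here any number of machines share a broadcast channel, computation is free, and each input starts on one machine. Fix a DAG and an order of speakers, and let the word length $w$ grow. For worst-case task functions, every bounded-error randomized protocol sends as many bits as the best execution that only forwards task outputs, up to an additive $O(\log w)$.

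## 1 Introduction

Many computations are described by a DAG whose vertices are tasks and whose arcs are data dependencies. Liu, Chen, and Yang [1] introduced the problem ESP-DAG of assigning such tasks to heterogeneous machines with minimum energy, where an output is paid for once per receiving machine. For two machines they solved it by a minimum cut. An optimal assignment may, however, hand the computation back and forth after nearly every task. The earlier offloading model of Hu et al. [2] is at the other extreme, since data may flow in one direction only.

Neither model covers a device that uploads once and downloads once, or more generally one that can afford $t$ messages. We ask what the least energy is under such a limit. The question has two parts. Can the best execution be computed? And could machines that send arbitrary encodings of their data do better in the same number of rounds?

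Now we formulate the problems. Let $G=(V,A)$ be a DAG with $n$ tasks, and let $[k]=\{1,\dots,k\}$ be the set of machines. We write $N^-(v)$ for the set of inneighbors of $v$, and $N^-(X)=\bigcup_{v\in X}N^-(v)$. We write $u\prec v$ if there is a directed path of positive length from $u$ to $v$. Executing $v$ on machine $i$ costs $p(v,i)$, and transmitting its output costs $q(v)$. These values are nonnegative rationals or $+\infty$. We let $q(X)=\sum_{v\in X}q(v)$.

A *pattern* is a sequence $P=(P_1,\dots,P_t)$ of sets of machines, where $P_r$ contains the machines that may speak in round $r$. Time $0$ precedes round 1, and time $r$ follows round $r$. A transmission reaches all machines. A machine *holds* $v$ once it has executed $v$ or the output of $v$ has been transmitted. A *plan* with pattern $P$ prescribes executions and transmissions subject to three rules.

- At each time $0,\dots,t$, a machine may execute any number of tasks, each once it holds all inneighbors of that task.
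- In round $r$, each machine in $P_r$ may transmit outputs that it holds at time $r-1$.
- Every task is executed at least once.

The *energy* of a plan is the total cost of its executions and transmissions. In a *partition plan*, every task is executed exactly once. For two machines, a plan *with $t$ messages* is one in which machine 1 speaks in the odd rounds and machine 2 in the even rounds. Messages may be empty.

> **Round-Bounded Energy-Saving Partition of DAG (RB-ESP-DAG)**
>
> **Input:** A DAG $G$, functions $p$ and $q$ for two machines, and an integer $t\ge1$.
>
> **Goal:** Find a plan with $t$ messages of minimum energy. This minimum is denoted by $\mathrm{opt}_t$.

For partition plans, the case $t=1$ is the problem of Hu et al., and the case $t\ge n$ is ESP-DAG with two machines.

For the second part of the question, we consider instances in which only communication costs energy. A *placed DAG* consists of $G$, positive integers $q(v)$, and a *home* $h(v)\in[k]$ for every source and every sink. A source can be executed only at its home, all permitted executions are free, and each sink must finally be held by its home. The least energy of such a plan with pattern $P$ is denoted by $\mathrm{opt}_P$.

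An *interpretation* with word length $w$ gives every nonsource $v$ a function from the outputs of its inneighbors to $\{0,1\}^{q(v)w}$. Every source $v$ receives an input from $\{0,1\}^{q(v)w}$, known only to its home.

In a *protocol* with pattern $P$, each machine in $P_r$ broadcasts in round $r$ a string that depends on its inputs, the earlier rounds, and public random coins. Given the coins and the earlier rounds, the strings that a machine can send form a prefix-free set. At the end, each machine announces privately the values of its sinks. Local computation is unrestricted. A plan of energy $E$ yields a protocol with $Ew$ bits for every interpretation.

**Our Main Contributions.** We first show that optimal partition plans are hard to approximate within $2^{\log^{1-\varepsilon}n}$ for every fixed $t\ge2$ (Theorem 1). Allowing a task to be executed on both machines changes this. We compute a plan with $t+2j$ messages and energy at most
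$$\Big(1+\frac{\lfloor t/2\rfloor}{j+1}\Big)\,\mathrm{opt}_t$$
(Theorem 2). Assuming the Unique Games Conjecture, this factor is optimal for all fixed $t\ge2$ and $j\ge0$, even if $q$ is constant (Theorem 3). In particular, the threshold without extra messages is $\lfloor t/2\rfloor+1$.

Afterwards, we show that every placed DAG has, for large $w$, a single interpretation for which plans are optimal among all broadcast protocols, up to $O(\log w)$ bits. This holds simultaneously for all patterns of at most $w^2$ rounds, and for each machine separately (Theorem 4). The worst-case communication complexity of a placed DAG with a fixed pattern $P$ is therefore $w\cdot\mathrm{opt}_P-O(\log w)$ (Corollary 1).

## 2 Related Works

To the best of our knowledge, neither part of our question has been studied. Without a limit on rounds, two-way partitioning with replication is a minimum cut problem, as is known from circuit design [3, 4]. Papp, Böhnlein, and Yzelman [5] study replication in balanced partitioning and in bulk-synchronous scheduling. Their objectives involve load balance, which is the source of their inapproximability results. Our machines have no capacities. Other work minimizes the makespan of a DAG on two types of machines [6], or the cost or delay of embedding a DAG in a network [7].

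Our algorithm rounds a linear program by thresholds, in the manner used by Chekuri and Ene for submodular allocation [8]. Coupling thresholds so that their sum is fixed goes back to Lovász's theorem on covers of partite hypergraphs (see [9]). The new ingredients are a linear description of the number of rounds and the exact trade-off that it yields.

The closest predecessor of Theorem 4 is the max-flow min-cut theorem of Riis and Gadouleau [10]. They show that, for suitable functions over a large alphabet, the number of possible outputs of a set of terms is governed by a minimum vertex cut. Their theorem does not concern interaction. Cut bounds for function computation also appear in network coding [11], and Abelson [12] gave rank bounds for two parties exchanging real numbers. Round hierarchies are classical for specific functions such as pointer chasing [13]. Theorem 4 determines the leading constant of the whole trade-off for every placed DAG.

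Its proof uses two known tools: generic linear network codes [14], and functions that are nearly uniform on sums of two independent random vectors. The existence of the latter by subsampling is due to Mrazović [15], and explicit constructions are given in [16]. We prove the versions that we need.

## 3 Problems to Establish Our Results

> **Minimum Monotone Satisfying Assignment (MMSA)**
>
> **Input:** A formula built from variables by binary AND and OR gates.
>
> **Goal:** Satisfy the formula with as few true variables as possible.

For every fixed $\varepsilon>0$, MMSA on formulas of size $n$ is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$ [17].

> **$m$-Vertex Cover**
>
> **Input:** An $m$-uniform hypergraph $H=(U,\mathcal E)$.
>
> **Goal:** Find a smallest subset of $U$ that meets every edge. Its size is denoted by $\mathrm{vc}(H)$.

This problem is NP-hard for every $m\ge2$ [18]. For $m\ge3$, it is NP-hard to approximate within $m-1-\varepsilon$ [19]. Bansal and Khot [20] proved the following, assuming the Unique Games Conjecture [21]. For all fixed $m\ge2$ and $\eta>0$, it is NP-hard to distinguish between two cases.

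- **Yes:** There are disjoint $U_1,\dots,U_m\subseteq U$, each of size at least $(1-\eta)|U|/m$, such that every edge has at most one vertex in each $U_i$.
- **No:** $\mathrm{vc}(H)\ge(1-\eta)|U|$.

A proof of the conjecture has recently been announced [22]. We keep it as an explicit hypothesis.

## 4 Round-Bounded Energy-Saving Partition with Two Machines

Let $\lambda(r)=1$ for even $r$ and $\lambda(r)=2$ for odd $r$. Thus machine $\lambda(r)$ receives message $r$ and sends message $r+1$.

A *cover* is a pair $(A_1,A_2)$ with $A_1\cup A_2=V$. Let $D_i=N^-(A_i)\setminus A_i$. The energy of the cover is
$$\sum_{i\in[2]}\Big(\sum_{v\in A_i}p(v,i)+q(D_i)\Big).$$
A task is *exclusive* to machine $i$ if it is not in $A_{3-i}$. An *alternating chain* of length $m$ is a sequence $v_1\prec\dots\prec v_m$ in which each $v_r$ is exclusive to $\lambda(r)$.

**Claim 1.** *If a cover has no alternating chain of length $t+1$, then it yields a plan with $t$ messages and no greater energy. If $A_1\cap A_2=\emptyset$, this is a partition plan.*

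*Proof.* Let $\ell(v)\le t$ be the largest length of an alternating chain ending at $v$ or at an ancestor of $v$, with $\ell(v)=0$ if there is none. The function $\ell$ is nondecreasing along arcs. Moreover, $v\in A_{\lambda(\ell(v))}$, since otherwise $v$ would extend the chain.

Let $r_i(v)$ be the first $r\ge\ell(v)$ with $\lambda(r)=i$. Whenever $r_i(v)\le t$, machine $i$ executes $v$ at time $r_i(v)$ if $v\in A_i$, and receives $v$ in round $r_i(v)$ if $v\in D_i$. Executions at the same time follow a topological order.

Every task $v$ is executed at time $\ell(v)$. If $v\in D_i$, that execution is on the other machine and $r_i(v)=\ell(v)+1$, so the transmission is valid. Each inneighbor $u$ of a task $v\in A_i$ lies in $A_i\cup D_i$ and satisfies $r_i(u)\le r_i(v)$. Hence the executions are valid too. ∎

We first consider partitions, as in [1].

**Theorem 1.** *For every fixed $t\ge2$ and $\varepsilon>0$, it is NP-hard to approximate the minimum energy of a partition plan with $t$ messages within $2^{\log^{1-\varepsilon}n}$.*

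*Proof.* We reduce from MMSA. For each variable or gate $g$, create a source $g$ with $q(g)=+\infty$. Set $p(g,1)=1$ if $g$ is a variable, and $p(g,2)=+\infty$ if $g$ is the output. Machine 1 will stand for "true".

An OR gate $g$ with inputs $u,u'$ gives the triple $(u,g,u')$. An AND gate gives the triples $(u,g,u)$ and $(u',g,u')$. For each triple, create a directed path of $t+2$ new tasks. The first three are outneighbors of the respective members of the triple. The other $t-1$ have infinite execution cost except on machines $\lambda(2),\dots,\lambda(t)$, respectively. All unspecified costs are zero.

$(\Rightarrow)$ Given a satisfying assignment, put the true variables and gates on machine 1 and the others on machine 2. Put the first three tasks of each path with their sources. No triple is placed as $2,1,2$, so no path contains an alternating chain of length $t+1$. If a chain of length at least two starts at a source, we can replace that source by its first outneighbor on the relevant path. Claim 1 thus gives a partition plan whose energy is at most the number of true variables.

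$(\Leftarrow)$ In a partition plan of finite energy, each source is on the same machine as its outneighbors. If a triple were placed as $2,1,2$, its path would need $t+2$ rounds. So an OR gate on machine 1 has an input on machine 1, and an AND gate on machine 1 has both. The output is on machine 1. Hence the variables on machine 1 satisfy the formula, and their number is at most the energy.

The optima coincide, and the instance has linear size. ∎

We now turn to general plans.

**Theorem 2.** *Given an instance of RB-ESP-DAG with finite optimum and an integer $j\ge0$, one can compute in polynomial time a plan with $t+2j$ messages and energy at most $\big(1+\frac{\lfloor t/2\rfloor}{j+1}\big)\mathrm{opt}_t$.*

*Proof.* Let $s=\lfloor t/2\rfloor$. Let $c=\lambda(t)$ be the receiver of the last message, and let $\bar c=3-c$. We use a linear program with variables $x_v,y_{v,i},z_{v,i}\in[0,1]$ and $\tau_v\in[0,s]$. It minimizes
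$$\sum_{v\in V}\sum_{i\in[2]}\big(p(v,i)\,y_{v,i}+q(v)\,z_{v,i}\big)$$
subject to
$$
\begin{aligned}
&y_{v,\bar c}\ge x_v,\qquad y_{v,c}\ge1-x_v,\qquad \tau_v\ge x_v-(t\bmod2) &&(v\in V),\\
&z_{u,i}\ge y_{v,i}-y_{u,i} &&((u,v)\in A,\ i\in[2]),\\
&\tau_v\ge\tau_u,\qquad \tau_v\ge\tau_u+x_v-x_u &&((u,v)\in A).
\end{aligned}
$$
Variables with an infinite coefficient are fixed to zero.

**Claim 2.** *The value of the program is at most $\mathrm{opt}_t$.*

*Proof.* Take an optimal plan. We may assume that only machine $\lambda(r)$ executes tasks at time $r$. Indeed, machine 2 can postpone its work from time 0 to time 1, and for $r\ge1$ the sender of message $r$ can advance its work from time $r$ to time $r-1$.

Let $\sigma(v)$ be the first time at which $v$ is executed. This is nondecreasing along arcs. Let $y_{v,i}$ and $z_{v,i}$ indicate whether machine $i$ executes $v$ and receives $v$, respectively. Let $x_v$ indicate whether $\lambda(\sigma(v))=\bar c$. Finally, let $\tau_v$ count the integers $r$ with $1\le r\le\sigma(v)$ and $\lambda(r)=\bar c$. There are exactly $s$ integers $r\in[t]$ with $\lambda(r)=\bar c$, so $\tau_v\le s$.

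If $(u,v)\in A$, $x_u=0$, and $x_v=1$, then $\sigma(v)>\sigma(u)$, and so $\tau_v\ge\tau_u+1$. If $t$ is even and $x_v=1$, then $\sigma(v)$ is odd, and so $\tau_v\ge1$. The other constraints are immediate. ∎

Take an optimal solution of the program. Put $\delta=s/(s+j+1)$, and choose $\theta$ uniformly from $(0,1-\delta)$. Define
$$A_{\bar c}=\{v: y_{v,\bar c}>\theta\},\qquad A_c=\{v: y_{v,c}\ge1-\delta-\theta\}.$$
If $v\notin A_{\bar c}$, then $x_v\le\theta$. If $v\notin A_c$, then $x_v>\theta+\delta$. These cannot both hold, so $(A_1,A_2)$ is a cover.

**Claim 3.** *This cover has no alternating chain of length $t+2j+1$.*

*Proof.* Summing constraints along a path shows that $u\prec v$ implies $\tau_v-\tau_u\ge\max\{0,x_v-x_u\}$. Hence $\tau$ is nondecreasing along a chain. It grows by more than $\delta$ at every step from a task exclusive to $c$ to a task exclusive to $\bar c$.

If $t$ is odd, a chain of length $t+2j+1$ has $s+j+1$ such steps. If $t$ is even, it has $s+j$ such steps, and its first task $v$ is exclusive to $\bar c$, so that $\tau_v\ge x_v>\delta$. In both cases the last task has $\tau$-value greater than $(s+j+1)\delta=s$, a contradiction. ∎

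Each of the two thresholds is uniform on $(0,1-\delta)$. Thus $\Pr[v\in A_i]\le y_{v,i}/(1-\delta)$. For $u$ to lie in $D_i$, the threshold of machine $i$ must fall between $y_{u,i}$ and a larger value $y_{v,i}$ of an outneighbor $v$. Thus $\Pr[u\in D_i]\le z_{u,i}/(1-\delta)$.

By Claim 2, the expected energy of the cover is at most $\mathrm{opt}_t/(1-\delta)$, and $1/(1-\delta)=1+s/(j+1)$. The cover changes at no more than $2n$ values of $\theta$, so we can try all possibilities. Claims 1 and 3 complete the proof. ∎

For $t=1$ and $j=0$, the algorithm is exact. Adding a large constant to every $p(v,i)$ then also solves the one-message problem for partition plans. Next, we show that the factor cannot be improved for any other $t$.

**Theorem 3.** *Fix $t\ge2$, $j\ge0$, and $\varepsilon>0$. The following hold even when $q\equiv1$.*

1. *Computing $\mathrm{opt}_t$ is NP-hard. For $t\ge4$, so is approximating it within $\lfloor t/2\rfloor-\varepsilon$.*
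2. *Assuming the Unique Games Conjecture, it is NP-hard to distinguish, given $E$, between instances with a $t$-message partition plan of energy at most $E$ and instances in which every plan with $t+2j+1$ messages has energy greater than $\big(1+\frac{\lfloor t/2\rfloor}{j+1}-\varepsilon\big)E$.*

*Proof.* Let $s$, $c$, and $\bar c$ be as above, and let $m=s+j+1$. Let $H=(U,\mathcal E)$ be an $m$-uniform hypergraph with $\mathcal E\ne\emptyset$. Fix a small $\eta\in(0,1)$, and put $R=\lceil2s|\mathcal E|/\eta\rceil$. We construct the following DAG, with $q\equiv1$.

1. For each $u\in U$, create a set $Y_u$ of $R$ sources. Each costs $0$ on machine $\bar c$. On machine $c$, it costs $1$ if $t$ is even and $+\infty$ if $t$ is odd.
2. Create a set $B$ of $R|U|$ sources. Each costs $0$ on $c$ and $+\infty$ on $\bar c$.
3. For each edge $e=\{u_1,\dots,u_m\}$, create a directed path
$$\beta_{e,0},\ \alpha_{e,1},\ \beta_{e,1},\ \dots,\ \alpha_{e,m},\ \beta_{e,m}$$
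of tasks that are free on both machines. Add all arcs from $Y_{u_i}$ to $\alpha_{e,i}$, and from $B$ to every $\beta_{e,i}$.

**Claim 4.** *If every edge has at most $s$ vertices outside $C\subseteq U$, then there is a $t$-message partition plan of energy at most $R(|C|+\eta)$.*

*Proof.* For $u\in C$, machine $c$ obtains $Y_u$ at cost $R$. It executes these sources if $t$ is even, and receives them in round 1 if $t$ is odd. The remaining sets $Y_u$ are executed on $\bar c$, and $B$ is executed on $c$.

From time $t\bmod2$ on, machine $c$ works along all paths in parallel. At a task $\alpha_{e,i}$ with $u_i\notin C$, it transmits $\beta_{e,i-1}$, and machine $\bar c$ executes and returns $\alpha_{e,i}$. Each path has at most $s$ such detours, each taking two rounds. The plan ends by time $(t\bmod2)+2s=t$, and the detours cost at most $2s|\mathcal E|\le\eta R$. ∎

**Claim 5.** *Every plan with $t+2j+1$ messages has energy at least $R\cdot\mathrm{vc}(H)$.*

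*Proof.* We may assume that the energy is less than $R|U|$. Then $\bar c$ never holds all of $B$, so only $c$ executes the tasks $\beta_{e,i}$. Let $C$ consist of the vertices $u$ for which $c$ eventually holds all of $Y_u$. The energy is at least $R|C|$.

Suppose that an edge $e$ misses $C$. Then only $\bar c$ executes the tasks $\alpha_{e,i}$. The first $2m$ tasks of the path must therefore be transmitted in $2m$ different rounds, in order, starting with machine $c$. This machine first speaks in round $1+(t\bmod2)$. So the plan needs $(t\bmod2)+2m=t+2j+2$ rounds, a contradiction. Hence $C$ is a vertex cover. ∎

For the first statement, take $j=0$, so that $m=s+1$. Claim 4 applies to every vertex cover, and hence
$$\mathrm{vc}(H)\le\mathrm{opt}_t/R\le\mathrm{vc}(H)+\eta .$$
The statement follows from the hardness of $m$-Vertex Cover.

For the second statement, take the instances of Bansal and Khot. In the Yes case, apply Claim 4 to $C=U\setminus(U_1\cup\dots\cup U_s)$. This gives energy at most $E=R|U|\big(\frac{j+1}{m}+2\eta\big)$. In the No case, Claim 5 gives energy at least $R|U|(1-\eta)$. As $\eta\to0$, the ratio tends to $m/(j+1)=1+s/(j+1)$. ∎

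## 5 Plans versus Arbitrary Protocols

We now compare plans with protocols on placed DAGs, for any number of machines. Executing a task more than once is essential here. For example, suppose that one source has many outneighbors, each feeding a sink on each of two machines, and that $q\equiv1$. A plan needs one transmission, whereas a partition plan needs one for every outneighbor.

**Theorem 4.** *For every placed DAG on $k$ machines there is a constant $C$ such that, for every sufficiently large $w$, some interpretation with word length $w$ has the following property. Run any protocol whose pattern $P$ has at most $w^2$ rounds on a uniformly random input, and let $b_i$ be the number of bits sent by machine $i$. With probability at least $1-C/w$, one of the following holds.*

- *Some announced value is wrong.*
- *There is a plan with pattern $P$ in which every machine $i$ spends energy at most $(b_i+C\log w)/w$.*

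Linear task functions cannot prove this theorem, because they never need more than one round: each machine simply broadcasts its contribution to the sinks. We therefore let every task apply one of many linear maps, selected by a nonlinear function of its input. As long as the input depends substantially on two machines, neither can predict which map will be used. This forces every protocol to follow the order of the DAG.

*Proof.* All constants may depend on the placed DAG and on $k$. Let $Q=q(V)$, let $S_i$ be the set of sources with home $i$, and let $\mathbb F$ be the field with $2^w$ elements. We regard the output of $v$ as a vector in $\mathbb F^{q(v)}$. The input of a nonsource $v$ is a vector $Z_v\in\mathbb F^{d(v)}$, where $d(v)=q(N^-(v))\le Q$.

Fix a topological order $v_1,\dots,v_n$, and define
$$N_a=w^{3\cdot2^{a-1}},\qquad K_n=N_n^2,\qquad K_{a-1}=(Q\,w\,N_nK_a)^{11Q}.$$
We also write $N(v_a)=N_a$ and $K(v_a)=K_a$. All these numbers are polynomial in $w$. They satisfy
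$$\prod_{b<a}N_b=\frac{N_a}{w^3},\qquad\prod_{b\le n}N_b=\frac{K_n}{w^3}.\tag{1}$$

### The interpretation

For a nonnegative function $\mu$, let $|\mu|$ be the sum of its values.

**Claim 6.** *For all positive integers $D$ and $N$, there is a map $g:\mathbb F_2^D\to[N]$ with the following property. If $\mu,\nu:\mathbb F_2^D\to[0,D^{-4}N^{-11}]$ satisfy $|\mu|,|\nu|\le1$, then for every $c\in[N]$,*
$$\sum_{y,y':\,g(y+y')=c}\mu(y)\nu(y')\le\frac{3|\mu|}{N}+\frac1{N^2}.$$

*Proof.* Let $L=DN^2$, and choose $g$ uniformly at random. Fix $c$ and vectors $y_1,\dots,y_L,y'_1,\dots,y'_L$ whose $L^2$ sums $y_a+y'_b$ are distinct. By Hoeffding's inequality, the probability that $g$ maps more than $2L^2/N$ of these sums to $c$ is at most $e^{-2L^2/N^2}=e^{-2DL}$. There are at most $N2^{2DL}$ such choices, and $N(2/e)^{2DL}<1$. So we can fix a map $g$ for which this never happens.

The inequality is trivial if $|\mu|$ or $|\nu|$ is less than $N^{-2}$. Otherwise, normalize both functions to probability distributions. Their point probabilities are at most $D^{-4}N^{-9}=1/(NL^4)$. Draw $L$ independent samples from each. Two given sums with different index pairs coincide with probability at most $1/(NL^4)$. Hence all sums are distinct with probability at least $1-1/N$, and the expected fraction of sums mapped to $c$ is at most $3/N$. This expectation equals the left-hand side divided by $|\mu||\nu|$. ∎

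For every nonsource $v$, let $g_v:\mathbb F^{d(v)}\to[N(v)]$ be given by Claim 6 with $D=d(v)w$ and $N=N(v)$. We will choose matrices $M_{v,c}\in\mathbb F^{q(v)\times d(v)}$ for $c\in[N(v)]$. The function of task $v$ is
$$Z\longmapsto M_{v,\,g_v(Z)}\,Z .$$

A *configuration* $\gamma$ chooses an index $\gamma(v)\in[N(v)]$ for every nonsource. Let $x=(x_1,\dots,x_k)$ be the inputs of the machines. If every nonsource $v$ applies the fixed matrix $M_{v,\gamma(v)}$, then the output and the input of a task split as
$$\sum_iY^\gamma_{v,i}(x_i)\qquad\text{and}\qquad\sum_iZ^\gamma_{v,i}(x_i)$$
for linear maps $Y^\gamma_{v,i}$ and $Z^\gamma_{v,i}$. We call $Y^\gamma_{v,i}(x_i)$ the *share* of machine $i$ at $v$. The actual computation on $x$ uses the configuration $\gamma_x$ given by $\gamma_x(v)=g_v(Z_v)$.

For $U\subseteq V$, let $\kappa_i(U)$ be the minimum of $q(W)$ over all sets $W\subseteq V$ that meet every directed path from $S_i$ to $U$. Paths with a single vertex are included.

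**Claim 7.** *For large $w$, the matrices can be chosen so that the following hold.*

- *(G1) For all $\gamma$, $i$, and $U$, the map $x_i\mapsto(Y^\gamma_{u,i}(x_i))_{u\in U}$ has rank at least $\kappa_i(U)$.*
- *(G2) For every nonsource $v$, no $d(v)$ of the matrices $M_{v,c}$ have a common nonzero kernel vector.*

*Proof.* Regard all entries as indeterminates, and fix $\gamma$, $i$, and $U$. By the max-flow min-cut theorem, there are $\kappa_i(U)$ paths from $S_i$ to $U$ that together use every vertex $v$ at most $q(v)$ times. Give each path its own coordinate at each of its vertices. Set the entries of the matrices $M_{v,\gamma(v)}$ that copy these coordinates along the paths to $1$, and all other entries to $0$. The map in (G1) then contains an identity submatrix of order $\kappa_i(U)$. So the corresponding minor is a nonzero polynomial, of degree at most $nQ$.

For (G2), the determinant formed by the first rows of any $d(v)$ of the matrices is a nonzero polynomial. Altogether we have $w^{O(1)}$ polynomials of bounded degree. Their product has degree less than $|\mathbb F|$, so it is nonzero at some point. ∎

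### Tracking a protocol

Fix a protocol with pattern $P=(P_1,\dots,P_t)$, where $t\le w^2$. It suffices to prove the theorem for each outcome of the coins, so we assume that the protocol is deterministic.

Given $x$, let $X_i^r$ be the set of inputs of machine $i$ that are consistent with the first $r$ rounds of the run on $x$. The inputs that produce these rounds form the product $\prod_iX_i^r$. Likewise, the inputs that produce the same first $r-1$ rounds and the same message of machine $i$ in round $r$ form the product
$$X_i^r\times\prod_{l\ne i}X_l^{r-1}.\tag{2}$$

For given $\gamma$, $v$, and $i$, a vector is *heavy* for a set $X$ of inputs of machine $i$ if $Y^\gamma_{v,i}$ maps more than a $1/K(v)$ fraction of $X$ to it. There are fewer than $K(v)$ heavy vectors.

Machine $i$ is *open* at $v$ at time $r$ if its share $Y^{\gamma_x}_{v,i}(x_i)$ is heavy for none of $X_i^0,\dots,X_i^r$, where heaviness refers to $\gamma_x$. Informally, its share has not yet been revealed. Let $O_r(v)$ be the set of machines open at $v$ at time $r$, and let
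$$I_r(v)=\bigcup_{u\in N^-(v)}O_r(u),\qquad U_i=\{v: i\notin O_t(v)\}.$$
Two facts hold for every input.

- **(F1)** $O_r(v)\subseteq O_{r-1}(v)$, and $O_{r-1}(v)\setminus O_r(v)\subseteq P_r$.
- **(F2)** $i\in O_0(v)$ if and only if $v$ lies in $S_i$ or is reachable from $S_i$.

Fact (F1) holds because $X_i^r=X_i^{r-1}$ for $i\notin P_r$. For (F2), suppose that $v$ lies in $S_i$ or is reachable from it. By (G1), the share is then uniform on a nonzero subspace, so each value has probability at most $2^{-w}\le1/K(v)$. Otherwise the share is identically zero, and hence heavy.

The next claim is the heart of the proof. A machine cannot reveal its share at a task while both it and another machine are still open at the inputs of that task.

**Claim 8.** *With probability $1-O(1/w)$, the following holds for all $r\in[t]$, all nonsources $v$, and all machines $i\ne l$:*
$$i\in I_r(v)\ \text{ and }\ l\in I_{r-1}(v)\quad\Longrightarrow\quad i\in O_r(v).\tag{3}$$

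*Proof.* Suppose that (3) fails, and take the least such $r$ for the given $v,i,l$. By (F1) and (F2), the hypotheses of (3) hold at all earlier positive times, and $i\in O_0(v)$. So the share of $i$ at $v$ is heavy for $X_i^r$. We bound the probability of this situation for fixed $r,v,i,l$.

Write $v=v_a$. Fix the values of a configuration $\gamma$ on the nonsources preceding $v$. These values determine the maps $Z^\gamma_{v,1},\dots,Z^\gamma_{v,k}$. By (1), there are at most $N_a/w^3$ choices.

Condition on $x$ lying in a given product of the form (2), and on the inputs of all machines other than $i$ and $l$. The vectors
$$y=Z^\gamma_{v,i}(x_i),\qquad y'=\sum_{l'\ne i}Z^\gamma_{v,l'}(x_{l'})$$
are then independent. Call a value of $y$ or $y'$ *light* if its probability is at most $1/K_{a-1}$. Call an index $c$ *bad* for a value $y_0$ of $y$ if $\Pr[M_{v,c}\,y=M_{v,c}\,y_0]>1/K_a$.

Suppose that the situation above occurs and that $\gamma_x$ agrees with $\gamma$. Then $y$ contains, as a block, the share of $i$ at an inneighbor $u$ where $i$ is open at time $r$. That block has probability at most $1/K(u)\le1/K_{a-1}$, so $y$ is light. Similarly $y'$, a fixed translate of $Z^\gamma_{v,l}(x_l)$, is light. Moreover, $g_v(y+y')$ is bad for $y$. We now bound the probability of these three events together, without conditioning on $\gamma_x$.

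By (G2), a value of $y$ is determined by its images under any $d(v)$ of the matrices. Hence at most $(N_aK_a)^Q$ values have $d(v)$ or more bad indices. The light values among them have total probability at most $(N_aK_a)^Q/K_{a-1}\le1/N_a$.

For the remaining values, let $\mu_c$ be the distribution of $y$ restricted to the light values that have fewer than $d(v)$ bad indices, one of which is $c$. Then $\sum_c|\mu_c|\le Q$. Let $\nu$ be the distribution of $y'$ restricted to its light values. Since $K_{a-1}\ge(Qw)^4N_a^{11}$, Claim 6 applies. It bounds the remaining probability by
$$\sum_{c\in[N_a]}\Big(\frac{3|\mu_c|}{N_a}+\frac1{N_a^2}\Big)\le\frac{3Q+1}{N_a}.$$

The total is at most $(3Q+2)/N_a$ under every conditioning. Summing over the choices of $\gamma$ gives $(3Q+2)/w^3$. There are at most $w^2nk^2$ choices of $r,v,i,l$, and the claim follows. ∎

**Claim 9.** *With probability $1-O(1/w)$, either some announced value is wrong, or $O_t(z)\subseteq\{h(z)\}$ for every sink $z$.*

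*Proof.* Fix a sink $z$, a machine $i\ne h(z)$, and a configuration $\gamma$. Condition on the whole transcript and on the inputs of all machines other than $i$. This determines the value announced for $z$, and leaves $x_i$ uniform on $X_i^t$.

If the announced value is correct and $\gamma_x=\gamma$, then $Y^\gamma_{z,i}(x_i)$ equals one particular vector. If also $i\in O_t(z)$, this vector is not heavy, so it is attained with probability at most $1/K(z)\le1/K_n$. By (1), there are at most $K_n/w^3$ configurations. A union bound finishes the proof. ∎

**Claim 10.** *For a sufficiently large constant $C$, with probability $1-O(1/w)$ we have $w\,\kappa_i(U_i)\le b_i+C\log w$ for all $i$.*

*Proof.* Fix $i$, a configuration $\gamma$, a set $U\subseteq V$, and the inputs of all other machines. Put $b=w\kappa_i(U)-C\log w$. By prefix-freeness, the concatenated messages of machine $i$ now determine the transcript. Thus at most $2^{b+1}$ transcripts have $b_i<b$.

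Fix one of them. If $\gamma_x=\gamma$ and $U_i=U$, then for every $u\in U$ the share of $i$ at $u$ is heavy for one of $X_i^0,\dots,X_i^t$. This leaves at most $((t+1)K_1)^n$ possibilities for the tuple of these shares. By (G1), each possibility is attained by at most a $2^{-w\kappa_i(U)}$ fraction of all inputs $x_i$. Therefore
$$\Pr[\,b_i<b,\ \gamma_x=\gamma,\ U_i=U\,]\le2\,w^{-C}\big((t+1)K_1\big)^n .$$
The last factor and the number of choices of $i,\gamma,U$ are polynomial in $w$. So a large enough $C$ suffices. ∎

### Extracting a plan

Fix an input on which the announced values are correct and the conclusions of Claims 8–10 hold. For each $i$, choose a set $W_i$ with $q(W_i)=\kappa_i(U_i)$ that meets every path from $S_i$ to $U_i$.

Consider the following plan. Every machine executes every task as soon as it can. In round $r$, every machine $i\in P_r$ transmits those outputs in $W_i$ that it holds and has not transmitted before. By Claim 10, machine $i$ spends at most $(b_i+C\log w)/w$. It remains to show that the sinks reach their homes in time.

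**Claim 11.** *For every time $r$, task $v$, and machine $i'$, if $O_r(v)\subseteq\{i'\}$, then $i'$ holds $v$ at time $r$.*

*Proof.* We use strong induction on $r$. Suppose that $i'$ does not hold $v$ at time $r$. Walking backwards, we find a path $u_0,\dots,u_m=v$ from a source such that $i'$ holds none of its tasks at time $r$. In particular, none of them has been transmitted by round $r$. The home $i$ of $u_0$ differs from $i'$, so $i\notin O_r(v)$.

Let $u_a$ be the first task of the path with $i\notin O_r(u_a)$. Let $r'\le r$ be the first time with $i\notin O_{r'}(u_a)$. By (F2) we have $r'\ge1$, and by (F1) we have $i\in P_{r'}$. As $u_a\in U_i$, some $u_b$ with $b\le a$ lies in $W_i$. We show that $i$ holds $u_b$ at time $r'-1$. Then $u_b$ is transmitted by round $r'$, a contradiction.

This is clear if $b=0$, so let $b\ge1$. By the choice of $a$ and by (F1), we have
$$i\in I_{r'}(u_c)\qquad\text{for }1\le c\le a.\tag{4}$$
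Suppose that some machine $l\ne i$ lies in $I_{r'-1}(u_b)$. For $b\le c<a$, we have the implication
$$l\in I_{r'-1}(u_c)\quad\Longrightarrow\quad l\in O_{r'-1}(u_c)\subseteq I_{r'-1}(u_{c+1}).$$
For $r'=1$, this follows from (F2). For $r'\ge2$, it follows from (3) at time $r'-1$ with the roles of $i$ and $l$ exchanged, since (4) gives $i\in I_{r'-2}(u_c)$. Hence $l\in I_{r'-1}(u_a)$. Now (3) and (4) give $i\in O_{r'}(u_a)$, contrary to the choice of $r'$.

So $I_{r'-1}(u_b)\subseteq\{i\}$. By the induction hypothesis, machine $i$ holds all inneighbors of $u_b$ at time $r'-1$. It therefore holds $u_b$ at that time. ∎

By Claims 9 and 11, every sink is held by its home at time $t$. Enlarging $C$ to cover the three failure probabilities completes the proof of Theorem 4. ∎

Let $R_P(w)$ be the maximum, over all interpretations with word length $w$, of the least worst-case number of bits of a protocol with pattern $P$ that errs with probability at most $1/3$ on every input.

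**Corollary 1.** *For every fixed placed DAG and fixed pattern $P$ with $\mathrm{opt}_P<\infty$,*
$$w\cdot\mathrm{opt}_P-O(\log w)\le R_P(w)\le w\cdot\mathrm{opt}_P .$$

*Proof.* An optimal plan gives the upper bound. For the lower bound, use the interpretation of Theorem 4. For large $w$, some run satisfies the second alternative of that theorem. Sum its inequality over the machines. ∎

The results of Section 4 thus describe the difficulty of computing a communication complexity.

**Corollary 2.** *Let $P$ be the pattern of $t$ messages between two machines, where $t\ge3$ is fixed and odd. Given a placed DAG, it is NP-hard to compute $\lim_{w\to\infty}R_P(w)/w$. The limit can be approximated within $(t+1)/2$ in polynomial time. Assuming the Unique Games Conjecture, every smaller constant factor is NP-hard to achieve.*

*Proof.* By Corollary 1, the limit is $\mathrm{opt}_P$. Give every sink a new outneighbor that can be executed only at the home of that sink, and apply Theorem 2 with $j=0$. For odd $t$, the instances in Theorem 3 are placed DAGs, with the sinks $\beta_{e,m}$ at home $c$. Claims 4 and 5 apply to them unchanged. ∎

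## 6 Conclusion

We have studied the range between one-way offloading and unrestricted two-machine partitioning. A single reply already makes optimal partitions very hard to approximate. When tasks may be executed on both machines, the approximation threshold is $\lfloor t/2\rfloor+1$ under the Unique Games Conjecture, and we have determined how extra messages lower it. On a broadcast channel with free computation and long words, plans also give the exact worst-case trade-off between rounds and communication, up to a logarithmic term.

Several questions remain. The task functions in Theorem 4 are not explicit, and the constant $C$ grows very quickly with the size of the DAG. It would be interesting to make it polynomial. For three or more machines, Theorem 4 charges a transmission once, whereas ESP-DAG charges it once per receiver. We do not know whether plans with a bounded number of rounds remain optimal under that accounting. Finally, the approximability of round-bounded plans for three or more machines is open.
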